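# Convergence of Boosting for Matrix-norm Regularization: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting minimizes a smooth loss plus a matrix norm by adding one rank-one matrix at a time. Zhang, Yu and Schuurmans showed that $O(1/\epsilon)$ iterations give $\epsilon$ accuracy, with the error bound $4C_L/(k+2)$. In this paper we prove the stronger bound $2C_L/(k+3)$ in a few lines, from the curvature hypothesis that their proof uses. The argument needs no constrained reformulation, step-size schedule or bound on the initial error. That hypothesis goes beyond their printed assumption, under which we show that the explicit bound is false. We therefore also prove the $O(1/\epsilon)$ rate from the printed assumption alone, with a constant that is sharp up to an absolute factor.

## 1 Introduction

Our subject is the convergence of boosting when the loss is penalized by a matrix norm, such as the trace norm. The main theorem of Zhang, Yu and Schuurmans [1, Theorem 1] bounds the error after $k$ iterations by $4C_L/(k+2)$, where $C_L$ measures the curvature of the loss.

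Most proofs of such rates follow the analysis of the Frank–Wolfe method [2]. [1] passes to a constrained problem over a scaled convex hull, derives a one-step inequality, prescribes the steps $2/(k+2)$ and appeals to induction. [3] generalizes this analysis, and [4] lifts the problem to a cone in one more dimension. The shortest proofs we know for the constrained problem also prescribe a schedule, and finish by induction [5, 6] or by a weighted summation lemma [7]. Another line of work optimizes the scale of each iterate and exploits the resulting orthogonality [8, 9].

In Section 2 we test the one-step inequality at a step proportional to the error *after* the iteration. This step is always admissible, and it shows at once that the reciprocal error grows by a constant. The one-step inequality is that of [1], derived more directly, and tracking reciprocal errors is classical (see *e.g.* [10]). The result is a pruning of the Frank–Wolfe argument, not a new mechanism. Over the best proofs for the constrained problem, which are already short, the saving is small.

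Section 3 settles what the full strength of the theorem is. The proof in [1] applies the curvature inequality at a point that may lie outside the set on which it was assumed. Under the assumption as printed, we show that the bound $4C_L/(k+2)$ fails but the $O(1/\epsilon)$ rate holds.

Finally, [1] also lists a strong duality statement among its main results. Section 4 gives a counterexample to it.

**Notation** We write $X'$ for the transpose and $\langle X,Y\rangle=\operatorname{tr}(X'Y)$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$.

## 2 Boosting with $\ell_1$ Regularization

Fix norms $\|\cdot\|_C$ and $\|\cdot\|_R$, and let $\mathcal A=\{\mathbf u\mathbf v':\|\mathbf u\|_C\le1,\ \|\mathbf v\|_R\le1\}$ be the set of weak hypotheses. Throughout, $L$ is a convex differentiable loss and $\lambda>0$. The problem is to minimize over finite ensembles:

$$f^*=\min_{\sigma_i\ge0,\ A_i\in\mathcal A}\ L\Big(\sum_i\sigma_iA_i\Big)+\lambda\sum_i\sigma_i. \tag{1}$$

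As in [1], a minimizer $\{\sigma_i^*,A_i^*\}$ is assumed to exist. Put $X^*=\sum_i\sigma_i^*A_i^*$ and $s^*=\sum_i\sigma_i^*$.

### 2.1 The algorithm

Algorithm 1 of [1] starts from $X_0=\mathbf 0$ and $s_0=0$. For $k=1,2,\dots$ it performs three steps.

1. **Oracle.** Choose $H_k\in\mathcal A$ to minimize $\langle H,\nabla L(X_{k-1})\rangle$.
2. **Search.** Choose $a_k,b_k\ge0$ to minimize $L(aX_{k-1}+bH_k)+\lambda(as_{k-1}+b)$.
3. **Update.** Set $X_k=a_kX_{k-1}+b_kH_k$ and $s_k=a_ks_{k-1}+b_k$.

The $k$-th ensemble has objective value $f_k=L(X_k)+\lambda s_k$ and error $e_k=f_k-f^*\ge0$. Since the search may take $(a,b)=(1,0)$, the errors never increase.

### 2.2 Rate of convergence

The *curvature inequality* for a pair $(A,B)$, with constant $C_L>0$, is

$$L((1-\eta)A+\eta B)\le L(A)+\eta\langle B-A,\nabla L(A)\rangle+\tfrac12C_L\eta^2\qquad\text{for all }\eta\in[0,1]. \tag{2}$$

We assume it only where the original proof applies it [1, (22)].

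**Theorem 1 (Rate of convergence)** *If (2) holds for the pairs $(X_{k-1},s^*H_k)$, $k\ge1$, then for all $k\ge1$,*

$$e_k\le\frac{2C_L}{k+3}\le\frac{4C_L}{k+2}.$$

The proof is in Appendix A and uses no other result.

**Extensions** The proof only needs each new ensemble to be at least as good as the result of the search. It therefore covers the totally corrective and local-search variants in [1]. It also covers a convex penalty $h(\sum_i\sigma_i)$ with $h(0)$ finite, because $h((1-\eta)s+\eta s^*)\le(1-\eta)h(s)+\eta h(s^*)$.

## 3 Curvature on the Sub-level Set

Let $S=\{X:L(X)\le L(\mathbf 0)\}$. The hypothesis printed in [1] is the following.

**Assumption 1** *The loss has a finite lower bound and bounded sub-level sets, the minimum in (1) is attained, and (2) holds for all $A,B\in S$.*

Nothing forces $s^*H_k$ to lie in $S$, and no proof of the explicit bound can get around this.

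**Proposition 1** *For every $k\ge1$ there is a trace norm problem with squared loss that satisfies Assumption 1 with $C_L=8k$ and has $e_k\ge k/8$. In particular, $e_k>4C_L/(k+2)$ when $k\ge256$.*

The $O(1/\epsilon)$ assertion survives, with a constant that compares $s^*$ to the thickness of $S$.

**Theorem 2** *Let Assumption 1 hold. If $O+r\mathcal A\subseteq S$ for some matrix $O$ and some $r>0$, then for all $k\ge1$,*

$$e_k\le\frac{2C_L}{k}\Big(\frac{s^*}{r}\Big)^2. \tag{3}$$

*If no such $O$ and $r$ exist, then $e_k=0$ for all $k$.*

The proofs are in Appendices B and C. On the example of Proposition 1, the bound (3) is sharp within a factor of 64.

**Remark** Let $\gamma(X)$ be the least total weight of an ensemble representing $X$. This is a norm, and $s^*=\gamma(X^*)\le\max_S\gamma$. Hence (3) gives a rate independent of $\lambda$, as asserted in [1].

One could instead read the sub-level set in [1] as the smaller set $\{X:L(X)+\lambda\gamma(X)\le L(\mathbf 0)\}$. Proposition 1 and Theorem 2 then hold with the same proofs, although $r$ may depend on $\lambda$.

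## 4 The Oracle for Multiple Views

The multiview oracle of [1] must compute

$$\max\ \|A\mathbf x+B\mathbf y+\mathbf c\|_2^2\quad\text{s.t.}\quad\|\mathbf x\|_2\le1,\ \|\mathbf y\|_2\le1. \tag{4}$$

Let $M=(\mathbf c,A,B)'(\mathbf c,A,B)$. Up to a sign and the additive constant $\|\mathbf c\|_2^2$, the relaxation used there is

$$\max\ \langle M,W\rangle\quad\text{s.t.}\quad W\succeq\mathbf 0,\ W_{00}=1,\ \operatorname{tr}W_{\mathbf{xx}}\le1,\ \operatorname{tr}W_{\mathbf{yy}}\le1, \tag{5}$$

where the subscripts denote the three diagonal blocks. [1, Corollary 1] asserts that the two values always agree. The familiar triangle example for the max-cut relaxation [11] refutes this.

**Proposition 2** *There is an instance in which (4) equals $4$ and (5) is at least $9/2$.*

The proof is in Appendix C.

## 5 Conclusion

The rate of regularized boosting follows from one inequality, tested at a step chosen in hindsight. The explicit bound of [1] needs curvature control toward the scaled weak hypotheses, whereas the $O(1/\epsilon)$ rate needs it only on the sub-level set. We have not examined the separate linear-rate statement in [1].

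# Supplementary Material

## A Proof of Theorem 1

**Proof:** Write $X=X_{k-1}$ and $G=\nabla L(X)$. The oracle gives $\langle H_k,G\rangle\le\langle A_i^*,G\rangle$ for every $i$. Summing with weights $\sigma_i^*$ and using convexity,

$$\langle s^*H_k-X,G\rangle\le\langle X^*-X,G\rangle\le L(X^*)-L(X). \tag{6}$$

The search does at least as well as $(a,b)=(1-\eta,\eta s^*)$. By (2) and (6), this pair has objective value at most $(1-\eta)f_{k-1}+\eta f^*+\frac12C_L\eta^2$. Therefore

$$e_k\le(1-\eta)e_{k-1}+\tfrac12C_L\eta^2\qquad\text{for all }\eta\in[0,1]. \tag{7}$$

Taking $\eta=1$ gives $e_k\le C_L/2$, so we may take $\eta=e_k/C_L$. Since $e_k\le e_{k-1}$, this yields

$$e_k\le e_{k-1}-\frac{e_{k-1}e_k}{2C_L}. \tag{8}$$

Divide by $e_{k-1}e_k$. As long as the error is positive, its reciprocal gains at least $1/(2C_L)$ per iteration. Since $1/e_1\ge2/C_L$, we obtain $1/e_k\ge(k+3)/(2C_L)$. ∎

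We add two remarks.

- Choosing $\eta$ in terms of $e_k$ is not circular. The algorithm never sees $\eta$, and (7) holds for every $\eta$ once the iteration is complete.
- Under Assumption 1 the bound also holds at $k=0$. The function $t\mapsto L(tX^*)+\lambda ts^*$ on $t\ge0$ is minimal at $t=1$, so $\langle X^*,\nabla L(X^*)\rangle=-\lambda s^*$. Then (2) for $(X^*,\mathbf 0)$ with $\eta=1$ reads $e_0\le C_L/2$.

## B Proof of Theorem 2

We first turn (2) into a bound on the change of slope inside $S$. A related fact for smoothness with respect to a norm is [12, Lemma 1.7].

**Lemma 1** *Let Assumption 1 hold, let $O+r\mathcal A\subseteq S$ with $r>0$, and put $\beta=C_L/r^2$. If $H\in\mathcal A$, $\tau>0$, and both $A$ and $B=A+\tau H$ lie in $S$, then*

$$\langle H,\nabla L(B)-\nabla L(A)\rangle\le\beta\tau.$$

**Proof:** Since $S$ is convex, we may subdivide the segment and assume $\eta:=\tau/r\le1$. Both points $O\pm rH$ lie in $S$, because $\mathcal A=-\mathcal A$. Put

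$$P=(1-\eta)A+\eta(O+rH),\qquad Q=(1-\eta)B+\eta(O-rH),$$

so that $P-Q=(1+\eta)\tau H$. Let $\ell_A$ and $\ell_B$ be the tangent affine functions of $L$ at $A$ and $B$. Convexity and (2) give

$$\ell_B(P)\le L(P)\le\ell_A(P)+\tfrac12C_L\eta^2,\qquad \ell_A(Q)\le L(Q)\le\ell_B(Q)+\tfrac12C_L\eta^2.$$

Adding these gives $\langle P-Q,\nabla L(B)-\nabla L(A)\rangle\le C_L\eta^2=\beta\tau^2$. Now divide by $(1+\eta)\tau$. ∎

The remaining argument adapts the rescaling analysis of [8, 9], keeping every trial point inside $S$.

**Proof of Theorem 2:** If $e_0=0$, every error vanishes. Otherwise $s^*>0$ and $f^*<L(\mathbf 0)$, so $X^*$ is interior to $S$. Since $\mathcal A$ is bounded, suitable $O$ and $r$ exist. Fix any such pair.

Suppose $e_k>0$, and write $X=X_{k-1}$, $s=s_{k-1}$ and $G=\nabla L(X)$. Then

$$\langle X,G\rangle+\lambda s=0. \tag{9}$$

This is trivial for $k=1$. For $k>1$, the previous search allowed every positive multiple of $(a_{k-1},b_{k-1})$, so $t\mapsto L(tX)+\lambda ts$ is stationary at $t=1$.

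Let $\varphi(b)=L(X+bH_k)+\lambda(s+b)$ for $b\ge0$, and let $g=-\varphi'(0)=-\langle H_k,G\rangle-\lambda$. Inequality (6) did not use curvature. Adding $\lambda(s^*-s)$ to it and applying (9) gives $s^*g\ge e_{k-1}>0$.

Since $L$ is bounded below and $\lambda>0$, the convex function $\varphi$ has a minimizer $\bar b>0$. On $[0,\bar b]$ we have $\varphi(b)\le f_{k-1}\le L(\mathbf 0)$, so $X+bH_k\in S$. Lemma 1 then gives $\varphi'(b)\le-g+\beta b$ on this interval. As $\varphi'(\bar b)=0$, we have $g/\beta\le\bar b$, and integration yields

$$f_k\le\varphi(g/\beta)\le f_{k-1}-\frac{g^2}{2\beta}\le f_{k-1}-\frac{e_{k-1}e_k}{2\beta(s^*)^2}.$$

This is (8) with $\beta(s^*)^2$ in place of $C_L$. Summing the gains in reciprocal error over the first $k$ iterations gives $1/e_k\ge k/(2\beta(s^*)^2)$, which is (3). ∎

## C Proofs of Propositions 1 and 2

The first example is a matrix version of the standard sparsity lower bound [5, 7].

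**Proof of Proposition 1:** Take $n\times n$ matrices with $n=2k$, and let both norms in $\mathcal A$ be Euclidean. Set $L(X)=\frac12\|X-I\|_F^2$ and $\lambda=\frac12$. Then $S$ is the Frobenius ball of radius $\sqrt n$ about $I$. The exact second-order term in (2) is $\frac12\eta^2\|B-A\|_F^2$, so (2) holds on $S$ with $C_L=4n=8k$.

Let $X$ have singular values $\rho_i$. Every ensemble representing $X$ has total weight at least $\|X\|_{\rm tr}=\sum_i\rho_i$, and $\operatorname{tr}X\le\sum_i\rho_i$. Its objective value is therefore at least

$$\frac n2+\frac12\sum_i\rho_i(\rho_i-1)\ \ge\ \frac n2-\frac{\operatorname{rank}X}{8}.$$

The $n$ diagonal matrix units, each with weight $\frac12$, attain $n/2-n/8$. They thus form a minimizer with $s^*=k$, and Assumption 1 holds.

Since $\operatorname{rank}X_k\le k$, we get $e_k\ge(n-k)/8=k/8$, however ties are broken. On the other hand, $4C_L/(k+2)<32$. ∎

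In this example Theorem 2 applies with $O=I$ and $r=\sqrt{2k}$. It gives $e_k\le8k$, which is 64 times the lower bound.

**Proof of Proposition 2:** Let $A$, $B$ and $\mathbf c$ be unit vectors in $\mathbb R^2$ with sum zero, so that $\mathbf x$ and $\mathbf y$ are scalars. The convex objective in (4) is maximized at a vertex of $[-1,1]^2$. Its value is $0$ at $(1,1)$ and $4$ at the other three vertices.

The Gram matrix $M$ has diagonal entries $1$ and off-diagonal entries $-\frac12$. Hence $W=M$ is feasible in (5), with value $3+6\cdot\frac14=\frac92$. ∎
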